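\documentclass[final]{siamltex}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\claimproof}[1]{\par\bigskip\noindent$\bullet$ {\bf Proof of #1:}\ }
\newcommand{\step}[1]{\par\smallskip{\em #1.}\ }

\begin{document}

\title{Rank stability of Roth's criterion for systems of Sylvester and $\star$-Sylvester equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Consider a system of coupled Sylvester and $\star$-Sylvester equations of total size $N$ over a field of characteristic zero. Let $\alpha$ be the least total rank of its residuals, and let $\gamma$ be the least total rank of the errors in Roth's block matrix criterion. The criterion states that $\gamma=0$ implies $\alpha=0$. We show that the extent to which $\gamma$ controls $\alpha$ is decided by the graph of the system, which we take to be fixed and connected. For Dynkin graphs, $\alpha=O(\gamma)$. For Euclidean graphs, $\alpha=O(\sqrt{\gamma N})$, and this order is attained. For every other graph there are systems with $\gamma=1$ and $\alpha=\Omega(N/\log^2N)$, and systems with $\gamma=o(N)$ and $\alpha=\Omega(N)$. Thus the criterion is stable, uniformly in the size, for one Sylvester or $\star$-Sylvester equation, and unstable for two such equations in one unknown. For one Sylvester equation, over any field, we prove $\alpha\le\sqrt{2\gamma N}$ and give examples with $\gamma=1$ and $\alpha=\sqrt{N/2}$. Hence the identity $\alpha=\gamma$ conjectured by Lin and Wimmer fails by an unbounded factor.
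\end{abstract}

\begin{keywords}
Sylvester equation, Roth's theorem, congruence, rank minimization, low rank perturbation, quiver representation.
\end{keywords}

\begin{AMS}
15A24, 15A03, 15A22, 16G20.
\end{AMS}

\bigskip

The consistency of the {\em Sylvester equation} $AX-XB=C$ can be read off from two block matrices. By Roth's theorem \cite{roth}, a solution exists exactly when
$$
M=\begin{bmatrix}A&C\\0&B\end{bmatrix}\qquad\mbox{and}\qquad M^0=\begin{bmatrix}A&0\\0&B\end{bmatrix}
$$
are similar. For the equation $AX-YB=C$, the condition is that they be equivalent.

There is a criterion of the same kind for the {\em $\star$-Sylvester equation} $AX-X^\star B=C$, where $\star$ is the transpose or, over $\CC$, the conjugate transpose. It involves congruence \cite{dd,wimmer}. The similarity criterion extends to several equations in one unknown \cite{guralnick,lee-vu}, and De Ter\'an \cite{deteran} obtained the corresponding extension for congruence: in characteristic not $2$, the equations $A_iX-X^\star B_i=C_i$ have a common solution if and only if some invertible $S$ makes all the matrices
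\begin{equation}\label{congruence}
S\begin{bmatrix}C_i&-A_i\\B_i&0\end{bmatrix}S^\star-\begin{bmatrix}0&-A_i\\B_i&0\end{bmatrix}
\end{equation}
vanish. These results over fields were unified by Dmytryshyn and K{\aa}gstr\"om \cite{dk} (see also \cite{dfks}), who treated all systems
\begin{equation}\label{system}
A_iX_{u_i}^{\sigma_i}-X_{v_i}^{\tau_i}B_i=C_i,\qquad \sigma_i,\tau_i\in\{1,\star\},\qquad i=1,\hdots,\ell,
\end{equation}
in finitely many unknowns $X_v\in\FF^{m_v\times n_v}$.

One may ask whether such a criterion survives a low rank perturbation. If the block matrices satisfy it up to errors of low rank, can the system be solved up to residuals of low rank? To make this precise we adapt the notation of \cite{dfks}. For $2\times2$ block matrices, set
$$
\begin{bmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{bmatrix}^\sharp:=\begin{bmatrix}T_{22}^\star&-T_{12}^\star\\-T_{21}^\star&T_{11}^\star\end{bmatrix},\qquad P^{\langle1\rangle}:=P,\qquad P^{\langle\star\rangle}:=(P^\sharp)^{-1}.
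$$
The operation $\sharp$ is an involution that reverses products and preserves rank. Let $M_i,M_i^0$ be formed from $A_i,B_i,C_i$ as $M,M^0$ are formed from $A,B,C$, and define
\begin{align*}
\alpha&:=\min_{(X_v)}\ \sum_{i=1}^\ell\rk\big(A_iX_{u_i}^{\sigma_i}-X_{v_i}^{\tau_i}B_i-C_i\big),\\
\gamma&:=\min_{(P_v)}\ \sum_{i=1}^\ell\rk\big(P_{v_i}^{\langle\tau_i\rangle}M_i-M_i^0P_{u_i}^{\langle\sigma_i\rangle}\big),
\end{align*}
where $P_v$ is invertible of order $m_v+n_v$. For the systems of \cite{deteran}, a signed permutation of the blocks shows that $\gamma$ is the minimum, over invertible $S$, of the sum of the ranks of the matrices \eqref{congruence}. We call $N:=\sum_v(m_v+n_v)$ the {\em size} of the system, and we allow empty matrices. The choice $P_v=\left[\begin{smallmatrix}I&X_v\\0&I\end{smallmatrix}\right]$ gives
$$
\gamma\le\alpha\le\ell N,
$$
and Roth's criterion is the statement that $\gamma=0$ implies $\alpha=0$.

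Lin and Wimmer \cite{lin-wimmer} proved that $\alpha=\gamma$ for $AX-YB=C$, and conjectured the same for $AX-XB=C$. Ferrante and Wimmer \cite{ferrante-wimmer} confirmed this over $\CC$ under hypotheses on the common eigenvalues of $A$ and $B$. Recently, Shi, Zhang and Zhang \cite{szz} disproved the conjecture with an example in which $\gamma=1$ and $\alpha=2$. These papers leave open how large $\alpha$ can be for a given $\gamma$, and we know of no earlier result on this question for $\star$-equations or for systems.

The answer depends on the {\em pattern} of \eqref{system}, that is, on the list of the $(u_i,v_i,\sigma_i,\tau_i)$. As in \cite{dk}, a pattern has a {\em graph}, with one vertex for each unknown and an edge joining $u_i$ and $v_i$ for each equation. A connected graph is {\em Dynkin} if it is of type $A_k,D_k,E_6,E_7$ or $E_8$. It is {\em Euclidean} if it is a cycle (a loop and a double edge included) or a tree of type $\widetilde D_k,\widetilde E_6,\widetilde E_7$ or $\widetilde E_8$. Otherwise it is {\em wild}. The exact criterion holds for all graphs alike, but Theorem \ref{main_th} shows that its approximate version separates the three classes. A related division occurs in the work of Elek \cite{elek} and Eckert \cite{eckert} on a different problem, the approximation of modules by direct sums of bounded ones.

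\begin{theorem}\label{main_th}
Let $\FF$ be a field of characteristic zero, and fix a pattern with $\ell\ge1$ whose graph is connected. There is a constant $K\ge2$, depending only on the pattern, such that the systems \eqref{system} with this pattern have the following properties.
\begin{itemize}
\item[{\rm(a)}] If the graph is Dynkin, then $\alpha\le K\gamma$.

\item[{\rm(b)}] If the graph is Euclidean, then $\alpha\le K\sqrt{\gamma N}$. For all integers $d\ge1$ and $n\ge Kd$, there is a system with
$$
N\le n,\qquad\gamma\le d,\qquad\alpha\ge\sqrt{dn}/K.
$$

\item[{\rm(c)}] If the graph is wild, then for all integers $d\ge1$ and $n\ge Kd$ there is a system with
$$
N\le n,\qquad\gamma\le d,\qquad\alpha\ge\frac{n}{K\log^2(n/d)}.
$$
Moreover, for every $\varepsilon>0$ there is a system with $\gamma\le\varepsilon N$ and $\alpha\ge N/K>0$.
\end{itemize}
\end{theorem}

In particular, $\gamma/N\to0$ forces $\alpha/N\to0$ if and only if the graph is not wild. The graph of the system $A_iX-X^\star B_i=C_i$, $i=1,\hdots,\ell$, consists of $\ell$ loops at one vertex. So (b) applies when $\ell=1$, and (c) applies as soon as $\ell\ge2$. The same is true of $A_iX-XB_i=C_i$. Part (b) also covers the pair $A_iX-YB_i=C_i$, $i=1,2$, and periodic systems of any fixed period.

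The proof uses the language of quivers, for which we refer to \cite{ars,cb}. A pattern without $\star$ is a quiver $Q$, with an arrow $e:u\to v$ for each equation $A_eX_u-X_vB_e=C_e$. We then speak of a {\em $Q$-system}. The families $A=(A_e)$, $B=(B_e)$ and $M=(M_e)$ are representations of $Q$, and we write $A_v$ for the space of $A$ at the vertex $v$. The linear map
$$
\delta_{B,A}:\ (X_v)\longmapsto(A_eX_u-X_vB_e)_{e:u\to v}
$$
has kernel $\Hom(B,A)$ and cokernel $\Ext(B,A)$. Consequently
$$
\chi(B,A):=\dim\Hom(B,A)-\dim\Ext(B,A)
$$
is bilinear in the dimension vectors. The class $\xi\in\Ext(B,A)$ of $(C_e)$ is the class of the extension $0\to A\to M\to B\to0$, and $\alpha=\alpha(\xi)$ is the least total rank of a representative of $\xi$. If $A$ and $B$ are direct sums, then $\alpha(\xi)$ is at most the sum of the values of $\alpha$ on the components of $\xi$. Transposing all the equations reverses the arrows and interchanges the roles of $A$ and $B$, without changing $\alpha$, $\gamma$ or $N$.

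We say that $\xi$ is {\em $d$-small} if every finite-dimensional representation $Z$ satisfies
$$
\dim\big(\xi\circ\Hom(Z,B)\big)\le d\,\|Z\|\qquad\mbox{and}\qquad\dim\big(\Hom(A,Z)\circ\xi\big)\le d\,\|Z\|,
$$
where $\|Z\|:=\max_v\dim Z_v$. This property passes to pushouts and pullbacks of $\xi$, and hence to its components.

\bigskip

{\em Proof of Theorem} \ref{main_th}. We deduce the theorem from nine claims, which are proved afterwards. The letter $K$ denotes constants that depend only on the pattern, and primed quantities belong to a newly constructed system.

\begin{itemize}
\item[(i)] It is enough to prove the theorem for patterns without $\star$.

\item[(ii)] The class $\xi$ of a $Q$-system is $\gamma$-small.

\item[(iii)] If $Q$ is a loop and $\xi$ is $d$-small, then $\alpha\le\sqrt{2dN}$.

\item[(iv)] If $Q$ consists of two parallel arrows, then $\alpha\le K\sqrt{\gamma N}$.

\item[(v)] The bound in (iv) holds for every Euclidean quiver.

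\item[(vi)] Let $Q$ be Euclidean and $q=1$, or let $Q$ be wild and $q\le7$. Every system of $q$ equations $A_jX-XB_j=C_j$ gives rise to a $Q$-system with $N\le N'\le KN$, $\gamma'\le\gamma$ and $\alpha'\ge\alpha/K$.

\item[(vii)] For all $d,L\ge1$, there is a Sylvester equation with $N=2dL^2$, $\gamma\le d$ and $\alpha=dL$.

\item[(viii)] For all $d,m\ge1$, there is a system of four Sylvester equations in one unknown with $N=d(2m+3)2^m$, $\gamma\le d$ and $\alpha\ge d\,2^m/m$.

\item[(ix)] There is an absolute constant $c>0$ such that, for every $k\ge1$, some system of seven Sylvester equations in one unknown has $\gamma\le N/k$ and $\alpha\ge cN>0$.
\end{itemize}

By (i), we may work with a quiver $Q$. If $Q$ is Dynkin, it has finitely many indecomposable representations $Z$ \cite{gabriel}. By (ii), the components of $\xi$ on the summands of $B$ equal to a given $Z$ span a space of dimension at most $\gamma\|Z\|$. After an invertible scalar change among these summands, at most $\gamma\|Z\|$ of the components are nonzero. Hence $\alpha\le\ell\gamma\sum_Z\|Z\|^2$, which is (a).

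The upper bound in (b) is (v). The lower bound follows from (vi) and (vii), with $L$ as large as the condition $N'\le n$ permits. The first statement in (c) follows in the same way from (vi) and (viii), and the second one from (vi) and (ix). We now turn to the claims.

\claimproof{(i)}
Let a bar interchange the symbols $1$ and $\star$. Let $Q$ have the vertices $(v,1),(v,\star)$ and the arrows
$$
i:(u_i,\sigma_i)\to(v_i,\tau_i),\qquad i^*:(v_i,\bar\tau_i)\to(u_i,\bar\sigma_i).
$$
The graph of $Q$ is a double cover of the given graph. If the latter is a tree, the cover consists of two copies of it. If not, each component of the cover contains a cycle and has the same set of vertex degrees as the given graph. So the components of $Q$ belong to the same class as that graph. Since $\alpha,\gamma,N$ are additive over components, it suffices to pass from one pattern to the other, in both directions, with bounded loss. We use the identity
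\begin{equation}\label{sharp}
\rk\big(PM-M^0\widetilde P\big)=\rk\big(\widetilde P^{\langle\star\rangle}M^\sharp-(M^0)^\sharp P^{\langle\star\rangle}\big),
\end{equation}
which is obtained by applying $\sharp$ and multiplying by invertible matrices.

Given \eqref{system}, attach $(A_i,B_i,C_i)$ to $i$ and $(B_i^\star,A_i^\star,-C_i^\star)$ to $i^*$. This $Q$-system has $N'=2N$, and the block matrix of $i^*$ is $M_i^\sharp$. Taking $P_{(v,\sigma)}=P_v^{\langle\sigma\rangle}$ and using \eqref{sharp}, we get $\gamma'\le2\gamma$. If $(Z_{(v,\sigma)})$ has residuals $R_i,R_{i^*}$, then $X_v=\frac12(Z_{(v,1)}+Z_{(v,\star)}^\star)$ has residuals $\frac12(R_i-R_{i^*}^\star)$. Thus $\alpha\le\alpha'$. This is the averaging used in \cite{deteran,dfks,wimmer}.

Conversely, take any $Q$-system, with unknowns $Z_{(v,\sigma)}$. Let $X_v$ be an unknown partitioned like $Z_{(v,1)}\oplus Z_{(v,\star)}^\star$. Up to the order of the blocks, $X_v^\sigma$ is partitioned like $Z_{(v,\sigma)}\oplus Z_{(v,\bar\sigma)}^\star$. With the blocks in this order, give the $i$th equation of \eqref{system} the coefficients
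$$
A_i\oplus B_{i^*}^\star,\qquad B_i\oplus A_{i^*}^\star,\qquad C_i\oplus(-C_{i^*}^\star).
$$
Then $N'=N$. The diagonal blocks of the $i$th residual are $R_i$ and $-R_{i^*}^\star$, evaluated at the diagonal blocks of the $X_v$, so $\alpha'\ge\alpha/2$. The blockwise direct sums $P_v=P_{(v,1)}\oplus P_{(v,\star)}^{\langle\star\rangle}$ give $\gamma'\le\gamma$, again by \eqref{sharp}.

\claimproof{(ii)}
We follow the dimension count of Flanders and Wimmer \cite{flanders-wimmer}. The long exact sequence of $\Hom(Z,-)$ gives
\begin{equation}\label{count}
\dim\big(\xi\circ\Hom(Z,B)\big)=\dim\Hom(Z,M^0)-\dim\Hom(Z,M).
\end{equation}
By the definition of $\gamma$, the representation $M$ is isomorphic to some $\widetilde M$ with $\sum_e\rk(\widetilde M_e-M_e^0)=\gamma$. The map $\delta_{Z,\widetilde M}-\delta_{Z,M^0}$ has rank at most $\gamma\|Z\|$, and this bounds the right-hand side of \eqref{count}. The second inequality follows by transposition. Taking $Z=B$, we also see that $\gamma=0$ implies $\xi=0$.

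\claimproof{(iii)}
Regard $A,B,M$ as $\FF[x]$-modules. Suppose that $\xi$ vanishes in $\Ext(B,A/A')$, where the submodule $A'\subseteq A$ is generated by the $r$ columns of a matrix $U$. Then $\xi$ has a representative $\sum_jA^jUV_j$. Since $AY$ and $YB$ represent the same class for every $Y$, the matrix $U\sum_jV_jB^j$ also represents $\xi$. Hence $\alpha\le r$, and our task is to find such an $A'$ with $r\le\sqrt{2dN}$.

A direct sum of $r$-generated modules with pairwise coprime annihilators is $r$-generated. So we may assume that $M$ is annihilated by a power of an irreducible polynomial $p$. Let $R$ be the localization of $\FF[x]$ at $(p)$, and write $\len$ for length over $R$. For $k\ge0$, set
$$
S_k:=A\cap p^kM,\qquad a_k:=\len\frac{S_k}{S_{k+1}+p^kA},\qquad b_k:=\len\frac{S_{k+1}}{pS_k},
$$
and let $r:=\max_k(a_k+b_k)$. The dimension of $S_k/p^kA$ is $\dim p^kM-\dim p^kB-\dim p^kA$, which equals \eqref{count} for $Z=R/p^kR$. Therefore $\len(S_k/p^kA)\le dk$, and
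$$
a_k+b_k\le dk+d(k+1).
$$
On the other hand, $a_k+b_k\le\len(S_k/pS_k)$, the least number of generators of $S_k$. This does not exceed the least number of generators of $p^kM$, which is at most $N/(k+1)$. Multiplying the two bounds gives $r^2\le2dN$.

We construct, by induction on $k$, an $R$-linear map $f:R^r\to A$ and submodules $R^r=\Lambda_0\supseteq\Lambda_1\supseteq\cdots\supseteq\Lambda_k$, with $p\Lambda_j\subseteq\Lambda_{j+1}$, such that
\begin{equation}\label{lattice}
f(\Lambda_j)+p^jA=S_j,\qquad j=0,\hdots,k.
\end{equation}
For $k=0$ take $f=0$. Given \eqref{lattice}, put
$$
\Lambda_{k+1}:=\{z\in\Lambda_k:\ f(z)\in S_{k+1}+p^kA\}.
$$
This submodule contains $p\Lambda_k$ and has colength $a_k$ in $\Lambda_k$. So $\Lambda_k$ has a basis $e_1,\hdots,e_r$ with $\Lambda_{k+1}=Re_1+\cdots+Re_s+p\Lambda_k$, where $s=r-a_k\ge b_k$. For $i\le s$, choose $y_i\in S_{k+1}$ congruent to $f(e_i)$ modulo $p^kA$. From $f(\Lambda_{k+1})+p^kA=S_{k+1}+p^kA$ we get
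$$
S_{k+1}=Ry_1+\cdots+Ry_s+pS_k+(S_{k+1}\cap p^kA).
$$
The quotient $S_{k+1}/pS_k$ is a vector space of dimension $b_k\le s$ over $R/pR$. We can therefore add elements of $S_{k+1}\cap p^kA$ to the $y_i$ so that they span this space.

Write $y_i-f(e_i)=p^kz_i$ with $z_i\in A$, and put $z_i=0$ for $i>s$. Let $g:\Lambda_k\to A$ send $e_i$ to $z_i$. Since $p^k\Lambda_0\subseteq\Lambda_k$, we may define $f'(z):=f(z)+g(p^kz)$ on $\Lambda_0$. For $z\in\Lambda_j$ and $j\le k$ we have $g(p^kz)=p^jg(p^{k-j}z)\in p^jA$, so $f'$ still satisfies \eqref{lattice}. Also $f'(e_i)=y_i$ for $i\le s$, whence
$$
f'(\Lambda_{k+1})+p^{k+1}A=Ry_1+\cdots+Ry_s+pS_k=S_{k+1}.
$$
This completes the induction.

Stop when $p^kM=0$, and let $A':=f(R^r)$. By \eqref{lattice}, for all $j$,
$$
A\cap(p^jM+A')=S_j+A'=p^jA+A'.
$$
Thus $A/A'$ is a pure submodule of $M/A'$. A pure submodule of a finitely generated module over a principal ideal domain is a direct summand, so $\xi$ vanishes in $\Ext(B,A/A')$.

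\claimproof{(iv)}
Call the arrows $1,2:s\to t$, so that representations are matrix pencils. Let $\cP_k$ be the pair of maps $\FF[x]_{<k}\to\FF[x]_{\le k}$ given by multiplication by $1$ and by $x$, where the subscripts bound the degree. Let $\cI_k$ be its transpose. The Kronecker canonical form gives $A=A_P\oplus A_R\oplus A_I$, where $A_P$ is a sum of blocks $\cP_k$, the pencil $A_R$ is regular, and $A_I$ is a sum of blocks $\cI_k$. We decompose $B$ in the same way. It is standard \cite[Chapter VIII]{ars} that $\Hom(\cP_l,\cP_k)=0$ for $l>k$, and that
\begin{equation}\label{vanishing}
\Ext(B_P,A_R)=\Ext(B_P,A_I)=\Ext(B_R,A_I)=0.
\end{equation}
Replacing the two equations by independent linear combinations changes $\alpha$ and $\gamma$ by at most a factor $2$. As $\FF$ is infinite, we may thus assume that the first matrices of $A_R$ and $B_R$ are identities. Set $d:=\gamma$. We may assume that $1\le d\le2N$.

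\step{Classes with few singular blocks}
For $A=\cP_k$, eliminating the unknown $X_s$ shows that the class of $(C_1,C_2)$ is described by the map
$$
c:=xC_1-C_2:\ B_s\to\FF[x]_{\le k+1},
$$
taken modulo the maps $xYB_1-YB_2$ with $Y:B_t\to\FF[x]_{\le k}$. If $A$ is a sum of $h$ blocks $\cP_k$, of any sizes, the same description applies block by block. Every $c$ comes from a pair $(C_1,C_2)$ that factors through $c$, so $\alpha\le2\rk c$. Two cases will be needed.

If $B_1$ is injective, every linear form on $B_s$ factors through $B_1$. We can then lower the degree of $c$ until it is constant in each block, and $\alpha\le2h$.

If $B$ is a sum of $h'$ blocks $\cI_l$, each component of $c$ is a $(k+2)\times(l+1)$ array of coefficients. The permitted changes move its entries along the antidiagonals. Moving them all to the first row or the last column gives $\alpha\le2(h+h')$.

\step{A class whose multiples have low rank}
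Let $\eta_k$ be the class of the nonsplit sequence
$$
0\longrightarrow\cP_k\longrightarrow\cP_{k+1}\oplus\cP_{k+1}\longrightarrow\cP_{k+2}\longrightarrow0,
$$
with maps $f\mapsto(f,xf)$ and $(f,g)\mapsto xf-g$. Since $\chi(\cP_{k+2},\cP_k)=-1$, it spans $\Ext(\cP_{k+2},\cP_k)$. For this pair of blocks, $c$ is an endomorphism of $\FF[x]_{\le k+1}$, and all the maps $xYB_1-YB_2$ have trace zero. So the class of $c$ is determined by $\tr c$. Let $E_{ab}$ denote the matrix units of order $k+2$. The block matrix $[E_{ab}]_{a,b=1}^{k+2}$ has rank one, and the traces of its blocks form the identity matrix. It follows that the direct sum $\eta_k^{\oplus q}$ is represented by some $c$ of rank at most $\lceil q/(k+2)\rceil$.

\step{Reducing the number of singular blocks}
Let $\beta(\xi)$ be the least codimension of a subspace $V\subseteq B_s$ such that $\xi$ vanishes on the subrepresentation $(V,B_t)$. Equivalently, $\beta(\xi)$ is the least rank of $\left[\begin{smallmatrix}C_1\\C_2\end{smallmatrix}\right]$ over all representatives. Thus $\beta\le\alpha\le2\beta$, and $\beta(\eta_k^{\oplus q})\le\lceil q/(k+2)\rceil$.

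Let $L:=\lceil\sqrt{N/d}\,\rceil$, and perform the following two operations for $k=0,1,\hdots,L-1$. Both keep the class $d$-small.

First, make a scalar change among the summands $\cP_k$ of $A$ so that only $q\le d(k+1)$ of them carry a nonzero component of $\xi$, and discard the others. This does not alter $\beta$.

Second, replace $\xi$ by its pushout $\xi^+$ along the inclusion $\cP_k^q\oplus\widetilde A\to\cP_{k+1}^{2q}\oplus\widetilde A$, where $\widetilde A$ is the rest of $A$. If $\xi^+$ vanishes on $B'=(V,B_t)$, the long exact sequence shows that the restriction of $\xi$ to $B'$ is a pullback of $\eta_k^{\oplus q}$ along some morphism $B'\to\cP_{k+2}^q$. It then vanishes on the preimage of any subrepresentation on which $\eta_k^{\oplus q}$ vanishes. Hence
$$
\beta(\xi)\le\beta(\xi^+)+\beta(\eta_k^{\oplus q})\le\beta(\xi^+)+d.
$$

Finally, perform the first operation for $k=L$. Now $A_P$ has at most $h:=d(L+1)+N/L$ blocks, while $A_R$, $A_I$ and $B$ are unchanged. The resulting class $\xi'$ satisfies $\alpha(\xi)\le2\alpha(\xi')+2dL$. The transposed procedure changes only $B_I$. It yields a $d$-small class $\xi''$ for which $B_I$ also has at most $h$ blocks, and
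$$
\alpha(\xi)\le4\alpha(\xi'')+6dL.
$$
By \eqref{vanishing}, the class $\xi''$ is the sum of its components in
$$
\Ext(B_P\oplus B_R,A_P),\quad\Ext(B_I,A_R\oplus A_I),\quad\Ext(B_I,A_P),\quad\Ext(B_R,A_R).
$$
The two cases above bound $\alpha$ on the first three by $2h$, $2h$ (after transposing) and $4h$. The last one is a $d$-small class of a single Sylvester equation of size at most $N$, so (iii) applies to it. Altogether,
$$
\alpha(\xi)\le32h+4\sqrt{2dN}+6dL\le K\sqrt{dN}.
$$

\claimproof{(v)}
We reduce to (iv) in a bounded number of steps, each of which satisfies
$$
N'\le KN,\qquad\gamma'\le K\gamma,\qquad\alpha\le K(\alpha'+\gamma).
$$
This suffices, because $\gamma\le\sqrt{\ell\gamma N}$.

\step{Cycles}
Replace each arrow $e:u\to v$ by two arrows $u\leftarrow w_e\to v$, carrying the equations $X_{w_e}-X_u=0$ and $A_eX_{w_e}-X_vB_e=C_e$. Then $N'\le3N$, $\gamma'\le\gamma$ and $\alpha\le\alpha'$. Label the arrows of the new cycle alternately by $1$ and $2$. The arrows with a given label match the sources with the sinks, so the direct sums of their coefficients define a system for two parallel arrows. This second step preserves the size and does not increase $\gamma$. The residuals of the cycle, evaluated at the diagonal blocks of the two new unknowns, are blocks of the two new residuals. So $\alpha$ decreases by at most a factor $\ell$.

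\step{Changing the orientation of a tree}
Any two orientations of a tree are related by successively reversing all the arrows at a sink \cite{bgp}. We adapt the reflections of \cite{bgp} to our setting. Let $v$ be a sink. Placing side by side the coefficients of the arrows into $v$, we write their equations as
$$
h_AX_\circ-X_vh_B=h_C,
$$
where $X_\circ$ is the direct sum of the unknowns at the neighbors of $v$. Let $h_M$ and $h^0$ be the two associated block matrices. The map $\ker h_B\to\operatorname{coker}h_A$ induced by $h_C$ has rank $\rk h_M-\rk h^0\le\gamma$. So, if $\iota_A,\iota_B$ are the inclusions of $\ker h_A,\ker h_B$, there is a matrix $\iota_C$ with $\rk(h_A\iota_C+h_C\iota_B)\le\gamma$. Attach to the reversed arrows the block rows of the equation
$$
\iota_AX_v'-X_\circ\iota_B=\iota_C,
$$
and call its block matrices $\iota_M$ and $\iota^0$. Both are injective, and $N'\le2N$.

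Let $(P_u)$ attain $\gamma$, and define $P_\circ$ like $X_\circ$. Both $h_M\iota_M$ and $P_vh_M-h^0P_\circ$ have rank at most $\gamma$, so $\rk(h^0P_\circ\iota_M)\le2\gamma$. Hence $P_\circ\iota_M$ maps a subspace of codimension at most $2\gamma$ injectively into $\ker h^0=\operatorname{im}\iota^0$. This gives an invertible $P_v'$ with $\rk(P_\circ\iota_M-\iota^0P_v')\le2\gamma$, and so $\gamma'\le(2\ell+1)\gamma$.

Next, if $R'$ is the residual of the new equation, then
$$
(h_AX_\circ-h_C)\iota_B=-h_AR'-(h_A\iota_C+h_C\iota_B).
$$
Choose $X_v$ so that $h_AX_\circ-X_vh_B-h_C$ vanishes on a complement of $\ker h_B$. This residual has rank at most $\rk R'+\gamma$. Therefore $\alpha\le\ell(\alpha'+\gamma)$.

\step{Euclidean trees}
We may now assume that every vertex is a source or a sink. By the McKay correspondence \cite{mckay}, there is a finite group $G\subset SL_2(\CC)$ whose irreducible representations $W_v$ are indexed by the vertices, with $\CC^2\otimes W_u$ isomorphic to the sum of the $W_v$ over the neighbors $v$ of $u$. By Brauer's theorem, all these representations can be realized over $\EE:=\FF(\zeta)$, where $\zeta$ is a primitive $|G|$th root of unity. Extending scalars to $\EE$ does not increase $\gamma$. It decreases $\alpha$ by at most a factor $[\EE:\FF]\le|G|$, as one sees by averaging the unknowns over the Galois group. So we work over $\EE$.

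For each arrow $e:u\to v$, fix a nonzero $G$-map $\pi_e:\EE^2\otimes W_u\to W_v$. Define a pencil $A'$ by
$$
A_s':=\bigoplus_{u\ {\rm source}}W_u\otimes A_u,\qquad A_t':=\bigoplus_{v\ {\rm sink}}W_v\otimes A_v,\qquad[A_1'\ \ A_2']:=\sum_e\pi_e\otimes A_e,
$$
and define $B',C'$ likewise. Then $N'\le KN$, and the matrices $I\otimes P_v$ give $\gamma'\le K\gamma$. If $(X_s,X_t)$ attains $\alpha'$, then
$$
[A_1'\ \ A_2'](I_2\otimes X_s)-X_t[B_1'\ \ B_2']-[C_1'\ \ C_2']
$$
has rank at most $\alpha'$. The coefficients are $G$-maps. Averaging over $G$, we obtain $G$-maps $X_s,X_t$ for which this rank is at most $|G|\alpha'$. By Schur's lemma they are direct sums of matrices $I\otimes X_v$. The displayed matrix then has the blocks $\pi_e\otimes(A_eX_u-X_vB_e-C_e)$, so $\alpha\le\ell|G|\alpha'$.

\claimproof{(vi)}
If $Q$ is a cycle, put the given equation on one arrow and $X_u-X_v=0$ on all the others. Then $N'=\ell N$, $\gamma'\le\gamma$ and $\alpha'\ge\alpha$. For the other quivers we use two representations $U,W$, defined over $\QQ$, such that
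\begin{equation}\label{bricks}
\begin{array}{c}
\End U=\End W=\FF,\qquad\Hom(U,W)=\Hom(W,U)=0,\\[2pt]
\dim\Ext(W,U)\ge q+1.
\end{array}
\end{equation}

\step{The construction, given $U$ and $W$}
Choose families of matrices $E_0,\hdots,E_q$, each with just one nonzero entry in all, whose classes in $\Ext(W,U)$ are independent. For a tuple $Y=(Y_1,\hdots,Y_q)$ of square matrices, set $Y_0:=I$ and define a representation $T(Y)$ of $Q$ by
$$
T(Y)_e:=\begin{bmatrix}U_e\otimes I&\sum_{j=0}^qE_{j,e}\otimes Y_j\\0&W_e\otimes I\end{bmatrix}.
$$
Then $T(M)$ is an extension of $T(B)$ by $T(A)$, and it defines our $Q$-system. We have $N'=(\dim U+\dim W)N$, and the choice $P_v=I\otimes P$ gives $\gamma'\le\gamma$.

Take unknowns attaining $\alpha'$, and partition them into families of blocks $X^{11},X^{12},X^{21},X^{22}$. Write $\approx$ for equality up to total rank $K\alpha'$. If $\Phi$ is a fixed linear map, then $\Phi\otimes{\rm id}$ respects $\approx$, because each block of its output is a fixed linear combination of the boundedly many blocks of its input.

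The $(2,1)$ blocks of the residuals give $(\delta_{U,W}\otimes{\rm id})X^{21}\approx0$. As $\delta_{U,W}$ has a left inverse, $X^{21}\approx0$. The diagonal blocks then give $(\delta_{U,U}\otimes{\rm id})X^{11}\approx0$ and $(\delta_{W,W}\otimes{\rm id})X^{22}\approx0$. The kernels of $\delta_{U,U}$ and $\delta_{W,W}$ consist of scalars, so $X^{11}\approx I\otimes\widetilde X$ and $X^{22}\approx I\otimes X$ for some matrices $\widetilde X,X$. With $C_0:=0$, the $(1,2)$ blocks now give
$$
(\delta_{W,U}\otimes{\rm id})X^{12}+\sum_{j=0}^qE_j\otimes(A_jX-\widetilde XB_j-C_j)\approx0.
$$
Apply linear forms that vanish on the image of $\delta_{W,U}$ and are dual to the $E_j$. We get $A_jX-\widetilde XB_j-C_j\approx0$ for all $j$, and the case $j=0$ says that $\widetilde X\approx X$. Hence $\alpha\le K\alpha'$.

\step{Existence of $U$ and $W$}
A Euclidean tree has a leaf $v$ whose removal leaves a Dynkin graph in which the highest root has coefficient $2$ at the neighbor of $v$. By Gabriel's theorem \cite{bgp,gabriel}, this root is the dimension vector of a representation with only scalar endomorphisms. That representation and the simple one at $v$, taken in the appropriate order, satisfy \eqref{bricks} with $q=1$.

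Call a family of representations {\em orthogonal} if its members have only scalar endomorphisms and there are no nonzero morphisms between distinct members. Every Euclidean quiver has an orthogonal family $R_0,R_1,R_2,\hdots$ whose members are nonzero at every vertex. For a cycle, let $R_\lambda$ have the scalar $\lambda$ on one arrow and $1$ on the others. For a tree, take $R_\lambda=T(\lambda)$; orthogonality follows from the block computation above, with exact equalities.

A wild quiver $Q$ contains a Euclidean subquiver $Q'$ and an arrow $e$, not in $Q'$, with at least one end in $Q'$. Transposing if necessary, we assume that the target of $e$ lies in $Q'$. Extend the representations $R_\lambda$ of $Q'$ by zero. Let $S$ be the simple representation at the source of $e$ if this vertex is outside $Q'$, and let $S:=R_0$ otherwise. The family $S,R_1,R_2,\hdots$ is orthogonal. All its members vanish on $e$, so a nonzero matrix at $e$ defines a nonzero class in each $\Ext(S,R_\lambda)$.

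Let $U$ be the extension of $S$ by $R_1\oplus\cdots\oplus R_k$ having these classes as components. Define $W$ in the same way from $R_{k+1},\hdots,R_{2k}$. An endomorphism of $U$ induces scalars on $S$ and on each $R_\lambda$. These scalars coincide because the classes are nonzero, and then the endomorphism is scalar because $\Hom(S,R_\lambda)=0$. A morphism $U\to W$ factors through $S$, and it is zero because $W\to S$ does not split. The same arguments apply with $U$ and $W$ interchanged. Finally, $\chi\le0$ on pairs of distinct members of the family, so
$$
\chi(W,U)\le\chi(S,S)+\sum_{\lambda=1}^k\chi(S,R_\lambda)\le1-k.
$$
Thus \eqref{bricks} holds for $k=q+2$.

\claimproof{(vii)}
Let $M$ be the $\FF[x]$-module with generators $a_i,b_i$ and relations
$$
x^ia_i=0,\qquad x^{L+i-1}b_i=x^{i-1}a_i,\qquad i=1,\hdots,L.
$$
Let $A$ be generated by the $a_i$, and let $B:=M/A$. The Jordan blocks of $A$ have sizes $1,\hdots,L$, and those of $B$ have sizes $L,\hdots,2L-1$, so $\dim M=2L^2$. The generators $a_i-x^Lb_i$ and $b_i$ show that the blocks of $M$ have sizes $1,\hdots,L-1$ and $L+1,\hdots,2L$. Deleting the middle entry $1$ of the block of size $2L$ turns the Jordan form of $M$ into that of $A\oplus B$.

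Now take the direct sum of $d$ copies of this extension. Then $N=2dL^2$, $\gamma\le d$ and $\alpha\le dL$. The columns of a representative of rank $\alpha$ lie in an $\alpha$-generated submodule $A'$, modulo which the extension splits. Hence $A\cap x^LM\subseteq x^LA+A'=A'$. But $A\cap x^LM$ contains the $dL$ independent eigenvectors $x^{i-1}a_i$, so $A'$ needs at least $dL$ generators.

\claimproof{(viii)}
The construction was suggested by the existence of exponentially long chains of maps between small modules \cite{edlp}. We give it for $d=1$. For general $d$, take the direct sum of $d$ copies; the same proof applies with every index repeated $d$ times.

Let $L:=2^m$, and index the standard basis of $\FF^L$ by $i=0,\hdots,L-1$, written with $m$ binary digits, the most significant one first. For $1\le j\le m$, let $D_j$ be the diagonal matrix whose $i$th entry is the $j$th digit of $i$, and let $\bar D_j:=I-D_j$. For $0\le j\le m$, let $H_je_i:=e_{i+1}$ if $i+1<L$ and the first $j$ digits of $i$ and $i+1$ agree, and let $H_je_i:=0$ otherwise. When the first $j-1$ digits of $i$ and $i+1$ agree, the $j$th digit cannot decrease. This gives
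\begin{equation}\label{commute}
H_j\bar D_j=\bar D_jH_{j-1},\qquad H_{j-1}D_j=D_jH_j,\qquad H_jD_j=D_jH_j.
\end{equation}
Let $V:=V_0\oplus\cdots\oplus V_m$, with $V_j=\FF^L$. Define $Y_1,Y_2,Y_3$ on $V$ by their nonzero blocks
$$
(Y_1)_{j,j-1}:=\bar D_j,\qquad(Y_2)_{j-1,j}:=D_j,\qquad(Y_3)_{j,j}:=D_j,\qquad j=1,\hdots,m.
$$
By \eqref{commute}, they commute with $H:=H_0\oplus\cdots\oplus H_m$. Let $\Pi:V\to V_0$ be the projection. On the spaces $V\oplus\FF^L$ and $V$, we take
$$
A_i:=Y_i\oplus0,\qquad B_i:=Y_i,\qquad C_i:=0\qquad(i=1,2,3),
$$
$$
A_4:=\begin{bmatrix}0&0\\\Pi H&0\end{bmatrix},\qquad B_4:=0,\qquad C_4:=\begin{bmatrix}0\\\Pi\end{bmatrix}.
$$
The size is $(2m+3)L$.

Let $\Sigma$ be the cyclic shift on $\FF^L$, so that $\rk(\Sigma-H_0)=1$. The invertible map
$$
P(a,z,b):=(Ha+b,\ \Sigma z,\ a)
$$
of $V\oplus\FF^L\oplus V$ commutes with $M_i=M_i^0$ for $i\le3$, and
$$
(PM_4-M_4^0P)(a,z,b)=\big(0,\ (\Sigma-H_0)\Pi(Ha+b),\ 0\big).
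$$
Hence $\gamma\le1$.

To bound $\alpha$, we use minimal rank completions. Given a square matrix $Z$ and an integer function $f$ on its indices, let $\rho_f(Z)$ be the least rank of a matrix that agrees with $Z$ at all positions $(a,b)$ with $f(a)<f(b)$. Clearly $\rho_f$ is subadditive and $\rho_f\le\rk$. Woerdeman's formula \cite{woerdeman} reads
$$
\rho_f(Z)=\sum_k\big(\rk Z[f\le k,\,f>k]-\rk Z[f<k,\,f>k]\big),
$$
where the brackets select rows and columns. (In any completion, the rows with $f=k$ raise the rank of the preceding rows by at least the $k$th term. Equality is reached by completing these rows so as to preserve their linear relations with each other and with the preceding rows.) The formula shows that $\rho_f$ is {\em additive on direct sums}. We write $\rho_j$ for $\rho_f$ when $f(i)=i\bmod2^{m-j}$. Note that $\rho_m=0$.

Take any value of the unknown, and let $r_1,\hdots,r_4$ be the ranks of its residuals. Let $X_j$ be its block from $V_j$ to $V_j$. The matrices
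$$
\bar D_jX_{j-1}-X_j\bar D_j,\qquad D_jX_j-X_{j-1}D_j,\qquad D_jX_j-X_jD_j,\qquad H_0X_0-I
$$
are blocks of the four residuals, so their ranks are at most $r_1,r_2,r_3,r_4$, respectively. By the first two bounds, $X_{j-1}$ differs by rank at most $r_1+r_2$ from
$$
\bar D_jX_j\bar D_j+D_jX_jD_j+D_jX_{j-1}\bar D_j.
$$
The last term vanishes at all the positions relevant to $\rho_{j-1}$. Let $Z_0,Z_1$ be the principal submatrices of $X_j$ on the indices whose $j$th digit is $0$ and $1$, respectively. On each of these two sets, $\rho_{j-1}$ and $\rho_j$ agree. By the third bound, $X_j$ differs from $Z_0\oplus Z_1$ by rank at most $r_3$. Therefore
\begin{align*}
\rho_{j-1}(X_{j-1})&\le\rho_j(Z_0)+\rho_j(Z_1)+r_1+r_2\\
&=\rho_j(Z_0\oplus Z_1)+r_1+r_2\ \le\ \rho_j(X_j)+r_1+r_2+r_3.
\end{align*}
Summing over $j$, we find a lower triangular $T$ with $\rk(X_0-T)\le m(r_1+r_2+r_3)$. Since $H_0$ is strictly lower triangular, $H_0T-I$ is invertible. The fourth bound now gives $L\le m(r_1+r_2+r_3)+r_4$, so $\alpha\ge L/m$.

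\claimproof{(ix)}
Let $G:=SL_3(\ZZ)$, generated by its six elementary matrices $s_1,\hdots,s_6$. Kazhdan's property (T) \cite{kazhdan} provides a constant $\kappa>0$ with the following property: in every unitary representation of $G$, each vector $z$ lies within distance $\kappa^{-1}\max_i\|s_iz-z\|$ of an invariant vector. We first derive a statement about ranks.

\smallskip

\begin{quote}
$(\ast)$ Let $X$ be a linear map between finite-dimensional unitary representations of $G$, with $\rk(s_iX-Xs_i)\le r$ for all $i$. Then there is a $G$-map $X'$ with $\rk(X-X')\le12r/\kappa^2$.
\end{quote}

\smallskip

The idea of applying property (T) to orthogonal projectors is due to Lubotzky and Zelmanov \cite{lz}. To allow reducible representations, we combine it with a minimization in the manner of Kempf and Ness \cite{kempf-ness}. The passage from subspaces to maps follows Kazhdan and Polishchuk \cite[Lemma 2.1]{kp}.

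\step{Proof of $(\ast)$}
Let $V$ be a finite-dimensional unitary representation, and let $U$ be a subspace with $\dim U/(U\cap s_iU)\le r$ for all $i$. Assume first that
\begin{equation}\label{half}
\dim(U\cap W)\le\tfrac12\dim W\qquad\mbox{for all invariant subspaces $W\subseteq V$.}
\end{equation}
We show that $\dim U\le6r/\kappa^2$. Let the columns of $Z$ be a basis of $U$. On the real space of Hermitian matrices $H$ commuting with $G$, consider
$$
\psi(H):=\log\det(Z^*e^HZ)-\tfrac23\tr H+\tr e^H.
$$
By the Cauchy--Binet formula, $t\mapsto\psi(tH)$ is convex. For $H\ne0$, it tends to $+\infty$ with $t$. This is clear if $H$ has a positive eigenvalue. Otherwise, let $V_y$ be the sum of the eigenspaces of $H$ with eigenvalue at most $-y$, which is invariant. A basis of $U$ adapted to the subspaces $U\cap V_y$ shows that
$$
\log\det(Z^*e^{tH}Z)=-t\int_0^\infty\dim(U\cap V_y)\,dy+O(1)\ge\tfrac t2\tr H+O(1),
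$$
by \eqref{half}. So $\psi(tH)\ge-\frac t6\tr H+O(1)\to\infty$.

A continuous function that is convex and tends to infinity along every ray from the origin has bounded sublevel sets. Hence $\psi$ has a minimum point $H_0$. Let $g:=e^{H_0/2}$, and let $\Theta$ be the orthogonal projector onto $gU$. Differentiating $\psi(\log(ge^{tH}g))$ at $t=0$ gives
$$
\tr\big((\Theta-\tfrac23I+g^2)H\big)=0
$$
for all Hermitian $H$ commuting with $G$. So $\bar\Theta:=\frac23I-g^2$ is the matrix commuting with $G$ that is nearest to $\Theta$ in the Frobenius norm, and
$$
\|\Theta-\bar\Theta\|_F^2=\tr\Theta-\tr(\Theta\bar\Theta)\ge\tfrac13\dim U.
$$
As $g$ commutes with $G$, the subspaces $gU$ and $s_igU$ meet in codimension at most $r$. Therefore $\|s_i\Theta s_i^{-1}-\Theta\|_F^2\le2r$. Property (T), applied to the action by conjugation, gives $\frac13\dim U\le2r/\kappa^2$, as asserted.

Now drop the assumption \eqref{half}, and choose an invariant $W$ that maximizes $2\dim(U\cap W)-\dim W$. Let $U_1:=(U+W)/W\subseteq V/W$, and let $U_2\subseteq W$ be the orthogonal complement of $U\cap W$. Each of them meets its images under the $s_i$ in codimension at most $r$. Comparing $W$ with larger invariant subspaces gives \eqref{half} for $U_1$. Comparing it with smaller ones, and taking orthogonal complements in $W$, gives \eqref{half} for $U_2$. Hence $\dim U_1+\dim U_2\le12r/\kappa^2$.

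Apply this to the graph $U\subseteq A\oplus B$ of $X:B\to A$. Since $U\cap A=0$, we have $\dim(W\cap A)\le\dim U_2$. An invariant complement $W_0$ of $W\cap A$ in $W$ is the graph of a $G$-map on an invariant subspace of $B$. Extend it to a $G$-map $X'$ on $B$. The codimension of $U\cap W_0$ in $U$ is at most $\dim U_1+\dim U_2$, and it bounds $\rk(X-X')$. This proves $(\ast)$.

\step{The system}
Set $\nu:=k2^{k-1}$ and $a_j:=3^k-3^{k-j}$. For a prime $p$, the group $G$ acts doubly transitively on the projective plane over $\ZZ/p\ZZ$. The functions with sum zero form an absolutely irreducible representation of dimension $p^2+p$, which is defined over $\QQ$ and is unitary over $\CC$. Take an integer $y$ so large that $[y,2y]$ contains $2^k$ primes and $D:=y^2\ge4\cdot3^k\nu$. We obtain pairwise nonisomorphic representations $T_w$, indexed by the words $w\in\{0,1\}^k$, with $D\le\dim T_w\le6D$.

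Let $A(w)$ and $B(w)$ be the subspaces of $\FF^k$ spanned by the $e_j$ with $w_j=0$ and with $w_j=1$, respectively. The space of $M$ is
$$
\bigoplus_wT_w\otimes\FF^k=A\oplus B,\qquad A:=\bigoplus_wT_w\otimes A(w),\qquad B:=\bigoplus_wT_w\otimes B(w).
$$
Thus $N\le12D\nu$. Let $M_1,\hdots,M_6$ be given by the action of $s_1,\hdots,s_6$ on the $T_w$. Call $(w,w')$ an {\em $i$-edge} if the two words differ only in position $i$, with $w_i=0$ and $w_i'=1$. For each $i$-edge, let the $(w,w')$ block of $M_7$ be
$$
\Delta_i\otimes\Pi_i.
$$
Here $\Pi_i$ is the coordinate projector onto the span of $e_1,\hdots,e_i$, and $\Delta_i$ is the diagonal matrix with entries $t^{2a_i}$, $t=1,\hdots,D$, bordered by zeros to the required size. All other blocks of $M_7$ are zero.

The matrix $M_7$ preserves $A$, and $M_7^0$ has the blocks $\Delta_i\otimes\Pi_{i-1}$. Let $P$ act on each $\FF^k$ by the cyclic shift $e_j\mapsto e_{j-1}$, $e_1\mapsto e_k$. This shift conjugates $\Pi_i$ into $\Pi_{i-1}+e_ke_k^T$. Since $P$ commutes with $M_1,\hdots,M_6$, we get
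$$
\gamma\le\rk(PM_7P^{-1}-M_7^0)\le\sum_w\dim T_w=N/k.
$$

\step{The lower bound}
Let $X$ attain $\alpha$. The coefficients are rational, and the field generated by the entries of $X$ embeds in $\CC$, so we may assume that $\FF=\CC$. By $(\ast)$ and Schur's lemma, there is $X'=\bigoplus_wI\otimes X_w$ whose seventh residual $R$ satisfies
\begin{equation}\label{seventh}
\rk R\le(1+24/\kappa^2)\,\alpha.
\end{equation}
The block of $R$ at an $i$-edge is $\Delta_i\otimes R_{ww'}$, where
$$
R_{ww'}=\Pi_{i-1}X_{w'}-X_w\Pi_{i-1}-e_ie_i^T:\ B(w')\to A(w).
$$
Whatever the $X_w$ are, the $(i,i)$ entry of $R_{ww'}$ is $-1$, and all its other entries $(j,j')$ with $j,j'\ge i$ are zero.

Up to permutations and to zero rows and columns, $R=R(1)\oplus\cdots\oplus R(D)$, where the polynomial matrix $R(t)$ has the blocks $t^{2a_i}R_{ww'}$. The rows of $R(t)$ are the pairs $(w,j)$ with $w_j=0$, and its columns are the pairs $(w',j')$ with $w'_{j'}=1$. So it is square of order $\nu$. If $\min(j,j')<i$, then
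$$
a_j+a_{j'}<2\cdot3^k-3^{k-i+1}<2a_i.
$$
Divide row $(w,j)$ by $t^{a_j}$ and column $(w',j')$ by $t^{a_{j'}}$. The result is a polynomial matrix whose value at $t=0$ is the negative of a permutation matrix. Hence $\det R(t)$ is a nonzero polynomial, of degree at most $2\cdot3^k\nu\le D/2$. At least half of the matrices $R(1),\hdots,R(D)$ are therefore invertible, and
$$
\rk R\ge D\nu/2\ge N/24.
$$
Together with \eqref{seventh}, this proves (ix) and completes the proof of Theorem \ref{main_th}. \hfill$\square$

\bigskip

The proofs of (ii), (iii) and (vii) make no assumption on the field. They give the worst case in the problem of Lin and Wimmer with explicit constants.

\begin{corollary}\label{single}
Over any field, the equation $AX-XB=C$ satisfies
$$
\gamma\le\alpha\le\sqrt{2\gamma N},
$$
where $N$ is the sum of the orders of $A$ and $B$. For every $N=2L^2$, with $L\ge1$, there is an equation with $\gamma=1$ and $\alpha=\sqrt{N/2}$.
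\end{corollary}

Theorem \ref{main_th} also has a consequence for exact equations over rings. Over commutative rings, Roth's similarity theorem holds for any finite number of simultaneous equations \cite{guralnick}. Now take positive integers $k_1,k_2,\hdots$ and a free ultrafilter $\omega$. The associated {\em rank ultraproduct} is the quotient of $\prod_j\FF^{k_j\times k_j}$ by the ideal of the sequences $(Z_j)$ with $\lim_\omega\rk(Z_j)/k_j=0$. It is a unit-regular ring.

\begin{corollary}\label{rings}
Roth's similarity theorem for one equation holds over every rank ultraproduct. If $\FF$ has characteristic zero, there is a rank ultraproduct over which it fails for two simultaneous equations.
\end{corollary}

\begin{proof}
An invertible matrix over a rank ultraproduct is represented by a sequence of invertible matrices. So the block matrices are similar exactly when $\lim_\omega\gamma_j/k_j=0$, and the equations are consistent exactly when $\lim_\omega\alpha_j/k_j=0$. The first assertion follows from Corollary \ref{single}.

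For the second one, Theorem \ref{main_th}(c) provides systems of two Sylvester equations with $\gamma_j\le N_j/j$ and $\alpha_j\ge N_j/K$. Border all the coefficients with zeros to obtain square matrices of order $k_j:=N_j$. This neither increases $\gamma_j$ nor decreases $\alpha_j$.
\end{proof}

Two questions remain open. For a wild graph and $\gamma=1$, we have located the largest value of $\alpha$ between the orders $N/\log^2N$ and $N$, but we have not determined its exact order. We also do not know whether Theorem \ref{main_th} holds in full in positive characteristic. The hypothesis on $\FF$ was used to have an infinite field, to average in (i) and (v), and to apply unitary representations in (ix).

\begin{thebibliography}{99}

\bibitem{ars} M.\ Auslander, I.\ Reiten, S.\ O.\ Smal{\o}.
\newblock {\em Representation Theory of Artin Algebras}.
\newblock Cambridge University Press (1995).

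\bibitem{bgp} I.\ N.\ Bernstein, I.\ M.\ Gelfand, V.\ A.\ Ponomarev.
\newblock Coxeter functors and Gabriel's theorem.
\newblock {\em Russian Math. Surveys}, 28(2):17--32 (1973).

\bibitem{cb} W.\ Crawley-Boevey.
\newblock {\em Lectures on Representations of Quivers}.
\newblock Lecture notes, Oxford (1992).

\bibitem{deteran} F.\ De Ter\'an.
\newblock A note on the consistency of a system of $\star$-Sylvester equations.
\newblock arXiv:1411.0420 (2014).

\bibitem{dd} F.\ De Ter\'an, F.\ M.\ Dopico.
\newblock Consistency and efficient solution of the Sylvester equation for $\star$-congruence.
\newblock {\em Electron. J. Linear Algebra}, 22:849--863 (2011).

\bibitem{dfks} A.\ Dmytryshyn, V.\ Futorny, T.\ Klymchuk, V.\ V.\ Sergeichuk.
\newblock Generalization of Roth's solvability criteria to systems of matrix equations.
\newblock {\em Linear Algebra Appl.}, 527:294--302 (2017).

\bibitem{dk} A.\ Dmytryshyn, B.\ K{\aa}gstr\"om.
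\newblock Coupled Sylvester-type matrix equations and block diagonalization.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 36:580--593 (2015).

\bibitem{eckert} S.\ Eckert.
\newblock Tame hereditary path algebras and amenability.
\newblock arXiv:1808.02092 (2018).

\bibitem{edlp} D.\ Eisenbud, J.\ A.\ de la Pe\~na.
\newblock Chains of maps between indecomposable modules.
\newblock {\em J. Reine Angew. Math.}, 504:29--35 (1998).

\bibitem{elek} G.\ Elek.
\newblock Infinite dimensional representations of finite dimensional algebras and amenability.
\newblock {\em Math. Ann.}, 369:397--439 (2017).

\bibitem{ferrante-wimmer} A.\ Ferrante, H.\ K.\ Wimmer.
\newblock Roth's similarity theorem and rank minimization in the presence of nonderogatory or semisimple eigenvalues.
\newblock {\em Linear Multilinear Algebra}, 61:217--231 (2013).

\bibitem{flanders-wimmer} H.\ Flanders, H.\ K.\ Wimmer.
\newblock On the matrix equations $AX-XB=C$ and $AX-YB=C$.
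\newblock {\em SIAM J. Appl. Math.}, 32:707--710 (1977).

\bibitem{gabriel} P.\ Gabriel.
\newblock Unzerlegbare Darstellungen I.
\newblock {\em Manuscripta Math.}, 6:71--103 (1972).

\bibitem{guralnick} R.\ M.\ Guralnick.
\newblock Roth's theorems for sets of matrices.
\newblock {\em Linear Algebra Appl.}, 71:113--117 (1985).

\bibitem{kazhdan} D.\ Kazhdan.
\newblock Connection of the dual space of a group with the structure of its closed subgroups.
\newblock {\em Funct. Anal. Appl.}, 1:63--65 (1967).

\bibitem{kp} D.\ Kazhdan, A.\ Polishchuk.
\newblock Almost invariant subspaces and operators.
\newblock arXiv:2107.08085 (2021).

\bibitem{kempf-ness} G.\ Kempf, L.\ Ness.
\newblock The length of vectors in representation spaces.
\newblock In {\em Algebraic Geometry}, Lecture Notes in Math. 732, Springer, 233--243 (1979).

\bibitem{lee-vu} S.-G.\ Lee, Q.-P.\ Vu.
\newblock Simultaneous solutions of matrix equations and simultaneous equivalence of matrices.
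\newblock {\em Linear Algebra Appl.}, 437:2325--2339 (2012).

\bibitem{lin-wimmer} M.\ Lin, H.\ K.\ Wimmer.
\newblock The generalized Sylvester matrix equation, rank minimization and Roth's equivalence theorem.
\newblock {\em Bull. Aust. Math. Soc.}, 84:441--443 (2011).

\bibitem{lz} A.\ Lubotzky, E.\ Zelmanov.
\newblock Dimension expanders.
\newblock {\em J. Algebra}, 319:730--738 (2008).

\bibitem{mckay} J.\ McKay.
\newblock Graphs, singularities, and finite groups.
\newblock {\em Proc. Sympos. Pure Math.}, 37:183--186 (1980).

\bibitem{roth} W.\ E.\ Roth.
\newblock The equations $AX-YB=C$ and $AX-XB=C$ in matrices.
\newblock {\em Proc. Amer. Math. Soc.}, 3:392--396 (1952).

\bibitem{szz} S.\ Shi, J.\ Zhang, Y.\ Zhang.
\newblock A $3\times3$ counterexample to Lin and Wimmer's rank-minimization conjecture associated with Roth's similarity theorem.
\newblock arXiv:2609.07113 (2026).

\bibitem{wimmer} H.\ K.\ Wimmer.
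\newblock Roth's theorems for matrix equations with symmetry constraints.
\newblock {\em Linear Algebra Appl.}, 199:357--362 (1994).

\bibitem{woerdeman} H.\ J.\ Woerdeman.
\newblock Minimal rank completions for block matrices.
\newblock {\em Linear Algebra Appl.}, 121:105--122 (1989).

\end{thebibliography}
\end{document}
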